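# The Memory Needed to Reproduce the Batch Smoother under Small Noise, with Application to Visual Inertial Odometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Real-time estimators marginalize old variables because the batch smoother needs ever more memory. Invariant error formulations keep marginalization from adding information along unobservable directions, but they do not recover the batch estimate. We ask how much memory that takes. We study visual inertial odometry without loop closures, where each short block of data determines its variables up to heading and position. The IMU biases, one vector per block, follow a random walk with time constant $\tau$. The noise is bounded by a small $\sigma$, whose threshold depends neither on $\tau$ nor on the run length $T$.

First, we give a constant-size, gauge-invariant marginalization of any order $k$. It matches the observable state and covariance of the global batch optimum to within $(C\sigma)^{k+1}$, uniformly in $T$ and $\tau$. Polylogarithmic memory therefore reproduces these quantities, and also heading and height, to inverse-polynomial accuracy.

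Second, horizontal position behaves differently. Under a sensitivity condition that we verify for a monocular system, accuracy $T^{-6}$ takes $1+\sigma\min(T,\tau)$ bits, up to polylogarithmic factors. The lower bound applies to every deterministic one-pass estimator. For small Gaussian noise, the requirement lies between the orders $\sigma\sqrt{\min(T,\tau)}$ and $1+\sigma^2\min(T,\tau)$, up to the same factors.

## Introduction

A vehicle that navigates with a camera and an inertial measurement unit (IMU) must estimate its state while data keep arriving. The benchmark is the batch smoother, which minimizes one objective over the entire history. Since its memory grows with time, real systems use a fixed-lag smoother (FLS), which replaces old factors by a linear prior.

This replacement can create information about heading and position, which the sensors do not observe (Dong-Si and Mourikis 2011). Huai et al. (2021) showed that the right invariant error prevents this when two Jacobian factors are approximated by identities. They also showed that IMU biases play no role in that argument. They left open what marginalization does to the observable parameters.

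Behind this work lies a basic question: must a small-memory estimator differ from the batch smoother at all? If old data are forgotten quickly, a long window is enough. Visual inertial odometry is not in that situation, because the biases change so slowly that new data revise states far outside any practical window.

We find that the answer depends on the quantity. Observable states, heading and height can be reproduced almost for free. Horizontal position cannot, and the biases are the cause. A bias revision $\lambda$ turns the displacement made at step $j$ by an angle roughly proportional to $j\lambda$. The position thus becomes a Fourier transform of the past route, evaluated at a frequency that only future data reveal.

For small noise and odometry that is observable block by block, our contributions are as follows.

- We prove that marginalization of order $k$ has error $(C\sigma)^{k+1}$ relative to the global batch optimum. It uses a lag of one block, however long the run and however slow the biases.
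- We show that polylogarithmically many bits reproduce the observable state, its covariance, the heading and the height.
- Under a sensitivity condition, we determine the memory needed for horizontal position at high accuracy, up to polylogarithmic factors for bounded noise. For nearly constant biases, too little memory causes large errors as well.

We next review related work, state the results, and verify the assumptions for a monocular system. All proofs are in the supplementary material.

## Related Work

Most consistency analyses concern the nullspace of the linearized system. This includes work on FLSs (Dong-Si and Mourikis 2011; Huai et al. 2021; Lisus, Cohen, and Forbes 2022) and recent work on filters (Tian, He, and Hao 2026; Cohen, Korotkine, and Forbes 2026). Relative marginalization (Liu et al. 2018) and delayed marginalization (von Stumberg and Cremers 2022) reduce the harm of stale linearization points in practice. We borrow relative coordinates and first estimates from this literature.

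Windowed and batch optimization are usually compared through forgetting. Exponential forgetting holds under convexity conditions (Whiteley, Jones, and Domanski 2018), locally under uniform second-order conditions (Shin, Anitescu, and Zavala 2022), and for certain random nonconvex problems (Iturriaga, Khanin, and Zhang 2017). Schiller, Grüne, and Müller (2025) derive accuracy and regret bounds from such a property. These arguments need a window longer than the slowest time constant. Our Theorem 1 does not.

Taylor expansion of a value function goes back to Al'brekht (1961). Related ideas appear in minimum energy estimation (Krener 2003) and high-order filtering (Valli et al. 2014). What we add is convergence to the global batch optimum that is uniform in $T$ and $\tau$, together with lower bounds for all estimators. We know of no earlier result of either kind for this problem.

The proofs use weighted estimates for banded matrices (Combes and Thomas 1973; Demko, Moss, and Smith 1984) and binary merging (Bentley and Saxe 1980). The lower bound follows the time–bandwidth principle of Landau and Pollak (1962).

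## Methodology

### Visual Inertial Formulation

**State variables.** Frames are grouped into blocks $t=1,\dots,T$ of bounded size, with $T\ge2$. Feature tracks have bounded length, and each is assigned to one block. Block $t$ has one bias vector $b_t$.

To the last pose of each block we attach a *levelled frame*. It has the position and heading of that pose, and its $z$-axis is vertical. We consider attitudes for which heading is defined. The variables other than the biases are:

- $s_t$, the poses and velocity shared by blocks $t$ and $t+1$, expressed in the levelled frame.
- $u_t$, the variables private to block $t$. These include its anchored landmarks and the motion between successive levelled frames: a heading increment $\psi_t$, a horizontal displacement $d_t\in\mathbb C$, and a vertical displacement $d_t^z$.

None of these changes under a translation of the world frame or a rotation about gravity. The *observable state* is $x_t=(s_t,b_t)$, of dimension at most $\nu$. Heading, height and horizontal position, relative to the initial levelled frame, are

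$$\phi_t=\sum_{j\le t}\psi_j,\qquad P^z_t=\sum_{j\le t}d^z_j,\qquad P_t=\sum_{j\le t}e^{i\phi_{j-1}}d_j. \tag{1}$$

**Measurements.** Let $z_t$ collect the pixel and IMU readings of block $t$, and put $y_t=(s_{t-1},u_t,s_t,b_t)$. The vector $r_t(y_t,z_t)$ stacks the weighted reprojection and IMU residuals, for instance those of Forster et al. (2017).

The argument $y_t$ ranges over a compact admissible set $Y_t$, near which $r_t$ is real analytic. There are finitely many possible pairs $(r_t,Y_t)$, one for each track pattern. The bias enters $r_t$ only by being subtracted from the IMU readings.

**Batch smoother.** At time $t$ the batch smoother globally minimizes

$$E_t=\sum_{j=1}^t|r_j(y_j,z_j)|^2+\tau^2\sum_{j=2}^t|b_j-b_{j-1}|^2. \tag{2}$$

Up to a constant factor, $\tau\ge1$ is the bias time constant measured in blocks. The batch covariance $\Sigma_t$ is the $x_t$ block of the inverse Gauss–Newton matrix at the optimum. We write

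$$N=\min(T,\tau).$$

Call a pair $(y^\circ,z^\circ)$ *regular* if $y^\circ$ is interior to $Y$, it is the only zero of $r(\cdot,z^\circ)$ in $Y$, and $\partial_yr$ has full column rank there. In world coordinates, the rank condition says that the block Jacobian has only the usual four null directions.

**Assumption 1.** The true variables and noise-free readings $(y_t^\circ,z_t^\circ)$ of all blocks lie in a fixed compact set $\mathcal K$ of regular pairs.

The positive constants $c$, $C$ and $\sigma_0$ depend only on the residual functions, the admissible sets and $\mathcal K$. In particular, they do not depend on $T$, $\tau$, $\sigma$ or $k$. The values of $c$ and $C$ may change from line to line.

**Noise.** Put $n_t=z_t-z_t^\circ$, $g_t=\tau(b_t^\circ-b_{t-1}^\circ)$ and $w=(n,g)$. We use two models.

- *Bounded noise.* The noise is arbitrary subject to $|n_t|,|g_t|\le\sigma\le\sigma_0$.
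- *Gaussian noise.* The motion is fixed, $b_1^\circ=0$, and $w\sim\mathcal N(0,\sigma^2I)$. We require $\sigma(1+\sqrt T/\tau)\sqrt{\log T}\le\sigma_0$, and that $\mathcal K$ contain the blocks of the motion for every bias in a fixed ball.

**Memory.** An estimator knows $T$, $\tau$, $\sigma$ and the current time. It reads each $z_t$ once. Its memory is what it carries from one block to the next.

### Marginalization of Order $k$

When block $t$ arrives, minimize $|r_t(\cdot,z_t)|$ alone. Use the result as the first estimate of each variable that does not yet have one. Denote the first estimates by $\bar y_t$, put $\bar r_t=r_t(\bar y_t,z_t)$, and use coordinates centered at them, taken from a fixed finite atlas. Introduce a scalar $\epsilon$ and define

$$E_t^\epsilon=\sum_{j\le t}|r_j(y_j,z_j)-(1-\epsilon)\bar r_j|^2+\tau^2\sum_{j=2}^t|b_j-b_{j-1}-(1-\epsilon)(\bar b_j-\bar b_{j-1})|^2. \tag{3}$$

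At $\epsilon=0$ the first estimates have zero cost. At $\epsilon=1$ we recover (2).

The *order-$k$ smoother* keeps a polynomial prior of total degree $k+1$ in $(\epsilon,x_t)$. For each block it does the following.

1. Add the Taylor polynomial of the new terms of (3) to the prior.
2. Solve the stationarity equations of all state variables except $x_t$, as power series in $(\epsilon,x_t)$ up to degree $k$.
3. Substitute these series and truncate, which gives the new prior.

It carries the heading, the height and the Gauss–Newton Schur complement through the same substitutions, up to degree $k$. To report an estimate, it solves for $x_t$ as a series in $\epsilon$, expands each output to degree $k$, and sets $\epsilon=1$.

For $k=1$ the state estimate is that of linear marginalization at first estimates. For every $k$ the prior is a function of invariant variables only, so it is exactly constant along the unobservable directions.

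**Theorem 1.** Suppose Assumption 1 and bounded noise. The order-$k$ smoother stores $O\big(\nu^2\binom{\nu+k+2}{k+1}\big)$ real numbers. At every time $t$ the batch optimum, marked by $*$, is unique, and

$$|\hat x_t-x_t^*|+\|\Sigma_t^{-1/2}\hat\Sigma_t\Sigma_t^{-1/2}-I\|\le(C\sigma)^{k+1},$$

$$|\hat\phi_t-\phi_t^*|+|\hat P^z_t-P^{z*}_t|\le t\,(C\sigma)^{k+1}.$$

The covariance error is relative. It therefore remains meaningful for nearly constant biases, whose variance becomes very small.

### Sufficient Memory

We now count bits, so that rounding is accounted for. For an accuracy $\delta\le1/2$, put $\Lambda=\log(T\tau/\delta)$.

**Theorem 2.** Under Assumption 1, there are deterministic estimators that reproduce the following batch quantities within $\delta$ at all times $t\le T$. For Gaussian noise they succeed with probability at least $1-T^{-10}$.

| Quantity | Noise | Bits |
|---|---|---|
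| $x_t$, $\Sigma_t$ (relative error), $\phi_t$, $P_t^z$ | either model | $C\Lambda^C$ |
| $P_t$ | bounded | $C(1+\sigma N)\Lambda^C$ |
| $P_t$ | Gaussian | $C(1+\sigma^2N)\Lambda^C$ |

### Necessary Memory

A lower bound needs a motion on which a bias revision turns the trajectory. Consider a block whose two end states are equal, so that it can be repeated. Given a bias perturbation $\beta$, minimize

$$|\partial_yr\cdot(\delta s,\delta u,\delta s,\beta)|^2 \tag{4}$$

over $\delta s$ and $\delta u$. Let $\kappa(\beta)$ be the heading component $\delta\psi$ of the minimizer. It is a linear function of $\beta$.

**Assumption 2.** There is a repeatable regular block with zero bias, $\psi^\circ=0$ and $d^\circ\ne0$, at which $\partial_zr$ has full row rank and $\kappa\ne0$. The set $\mathcal K$ contains all nearby pairs with zero residual.

**Theorem 3.** Under Assumptions 1 and 2, consider any deterministic estimator of $P_T^*$ with $M$ bits of memory.

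(a) Suppose that its error is at most $T^{-6}$ for all bounded noise on the repeated motion. If $\sigma N\ge C$, then $M\ge c\,\sigma N$.

(b) Suppose that its error is at most $T^{-6}$ with probability at least $1-T^{-10}$, for Gaussian noise on the repeated motion. If $\sigma\sqrt N\ge C$, then $M\ge c\,\sigma\sqrt N$.

(c) Let $\tau\ge T^5$ and $m=T/(\sigma^{-1}+\log T)\ge C$. If $M<cm$, then its error is at least $c\sqrt m$ for some motion in $\mathcal K$ and some bounded noise.

For bounded noise and $\delta=T^{-6}$, Theorems 2 and 3 show that the least memory for horizontal position is

$$1+\sigma\min(T,\tau),$$

up to powers of $\log(T\tau)$. For fixed $\sigma$ and $\tau\ge T$, memory linear in $T$ is unavoidable, whatever the error formulation.

For Gaussian noise the two bounds do not match. They do locate the threshold: polylogarithmic memory suffices if and only if $\sigma^2N$ is at most polylogarithmic.

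## Application to a Monocular System

**Proposition 4.** Consider a calibrated monocular camera at the IMU origin, tracks of three frames, and preintegrated IMU factors with at least two samples per frame interval. There are a motion, a scene and an admissible set satisfying Assumptions 1 and 2, for all but finitely many values of the relative weight of the camera factors.

The proof checks Assumption 1 from ordinary excitation: generic landmarks, rotations about two axes, and a change of acceleration.

## Conclusion

For small noise and blockwise observable odometry, marginalization need not degrade the observable parameters. Their batch estimate and covariance can be reproduced to any fixed order in the noise with a constant-size prior. The real cost of discarding history lies in horizontal position, where slow biases act through the heading.

These results compare an estimator with the batch smoother, and do not assert that the batch covariance is itself calibrated. The exponent of $\Lambda$ grows with $\nu$, and we report no experiments. Loop closures, long degenerate motions and the gap for Gaussian noise remain open.

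## References

- Al'brekht, E. G. 1961. On the optimal stabilization of nonlinear systems. *J. Appl. Math. Mech.* 25.
- Bentley, J. L.; and Saxe, J. B. 1980. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms* 1.
- Cohen, M.; Korotkine, V.; and Forbes, J. R. 2026. Observability and consistency analysis for visual-inertial navigation with anchored feature parameterizations. arXiv:2606.19307.
- Combes, J. M.; and Thomas, L. 1973. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34.
- Demko, S.; Moss, W. F.; and Smith, P. W. 1984. Decay rates for inverses of band matrices. *Math. Comp.* 43.
- Dong-Si, T.-C.; and Mourikis, A. I. 2011. Motion tracking with fixed-lag smoothing: Algorithm and consistency analysis. *ICRA*.
- Forster, C.; Carlone, L.; Dellaert, F.; and Scaramuzza, D. 2017. On-manifold preintegration for real-time visual-inertial odometry. *IEEE Trans. Robotics* 33.
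- Huai, J.; Lin, Y.; Zhuang, Y.; and Shi, M. 2021. Consistent right-invariant fixed-lag smoother with application to visual inertial SLAM. *AAAI*. arXiv:2102.08596.
- Iturriaga, R.; Khanin, K.; and Zhang, K. 2017. Exponential convergence of solutions for random Hamilton–Jacobi equations. arXiv:1703.10218.
- Krener, A. J. 2003. The convergence of the minimum energy estimator. In *New Trends in Nonlinear Dynamics and Control, and their Applications*. Springer.
- Landau, H. J.; and Pollak, H. O. 1962. Prolate spheroidal wave functions, Fourier analysis and uncertainty III. *Bell Syst. Tech. J.* 41.
- Lisus, D.; Cohen, M.; and Forbes, J. R. 2022. Know what you don't know: Consistency in sliding window filtering with unobservable states applied to visual-inertial SLAM. arXiv:2212.06923.
- Liu, H.; Chen, M.; Zhang, G.; Bao, H.; and Bao, Y. 2018. ICE-BA: Incremental, consistent and efficient bundle adjustment for visual-inertial SLAM. *CVPR*.
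- Longuet-Higgins, H. C. 1981. A computer algorithm for reconstructing a scene from two projections. *Nature* 293.
- Schiller, J. D.; Grüne, L.; and Müller, M. A. 2025. Performance guarantees for optimization-based state estimation using turnpike properties. arXiv:2501.18385.
- Shin, S.; Anitescu, M.; and Zavala, V. M. 2022. Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM J. Optim.* 32.
- Tian, C.; He, F.; and Hao, N. 2026. Equivariant filter transformations for consistent and efficient visual–inertial navigation. arXiv:2603.24130.
- Valli, M.; Armellin, R.; Di Lizia, P.; and Lavagna, M. 2014. Nonlinear filtering methods for spacecraft navigation based on differential algebra. *Acta Astronautica* 94.
- von Stumberg, L.; and Cremers, D. 2022. DM-VIO: Delayed marginalization visual-inertial odometry. arXiv:2201.04114.
- Whiteley, N.; Jones, M. W.; and Domanski, A. P. F. 2018. The infinite Viterbi alignment and decay-convexity. arXiv:1810.04115.

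# Supplementary Material

We prove the following.

- The batch optimum is analytic in the noise, uniformly in $T$ and $\tau$ (Section A).
- Its Taylor coefficients can be computed in one pass and stored in few bits (Sections B and C).
- Future data can extract many independent quantities from the past through the position (Section D).
- A monocular system satisfies the assumptions (Section E).

## A. The Linearized System and the Batch Optimum

Let $v_t$ be the coordinates of $(u_t,s_t,b_t)$, with $s_0$ included in $v_1$. Split $v=(a,b)$, where $b$ holds the biases, and put $(Dv)_t=b_t-b_{t-1}$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the largest block norm.

Call a matrix $H$ *tame* if it is symmetric and block tridiagonal, with $cI\preceq H\preceq CI$. Let $J$ be the Jacobian of the sensor residuals. By Assumption 1, $J^\top J$ is tame near the truth. For small noise, so are the Hessian of $\frac12\sum|r_t|^2$ and its averages along segments near the truth. Put $\mathcal H=H+\tau^2D^\top D$.

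**Lemma 1.** Let $H$ be tame and $\mathcal Hv=f+\tau D^\top g$.

(a) $\|v\|_\infty\le C(\|f\|_\infty+\|g\|_\infty)$.

(b) If $g=0$ and $f$ vanishes within distance $j$ of $t$, then $|v_t|\le Ce^{-cj/\tau}\|f\|$.

(c) The $(t,t')$ block of $H_{aa}^{-1}$ has norm at most $Ce^{-c|t-t'|}$.

*Proof.* In the series $H_{aa}^{-1}=C^{-1}\sum_j(I-H_{aa}/C)^j$, the $j$th power has bandwidth $j$ and norm at most $e^{-cj}$. This gives (c).

Fix $t$, and let $W$ multiply block $j$ by $W_j=e^{-\theta|j-t|/\tau}$. Then

$$\langle W^2v,\mathcal Hv\rangle=\langle Wv,\mathcal HWv\rangle+\sum_j(W_j-W_{j-1})^2\,v_j^\top\mathcal H_{j,j-1}v_{j-1}.$$

Since $\|\mathcal H_{j,j-1}\|\le C\tau^2$, the last sum has modulus at most $C\theta^2\|Wv\|^2$. Also,

$$|\langle\tau DW^2v,g\rangle|\le C(\tau\|DWv\|+\|Wv\|)\,\|Wg\|.$$

For a small constant $\theta$ it follows that

$$\|Wv\|+\tau\|DWv\|\le C(\|Wf\|+\|Wg\|). \tag{5}$$

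This gives (b).

For (a), normalize $\|f\|_\infty+\|g\|_\infty=1$. The right side of (5) is then at most $C\sqrt N$. Averaging over $\lfloor N\rfloor$ consecutive blocks containing $t$ gives

$$|b_t|\le CN^{-1/2}\|Wv\|+N^{1/2}\|DWv\|\le C.$$

Finally, $a=H_{aa}^{-1}(f_a-H_{ab}b)$ is bounded by (c). ∎

For complex arguments, a squared norm in an objective means $r^\top r$.

**Lemma 2.** Let $R_t(v,p_t)$ depend on the variables of $y_t$ and on a parameter $p_t$. Suppose these functions are real on real arguments, and are holomorphic and uniformly bounded on a fixed neighborhood of zero. Suppose also that $R_t(0,0)=0$, and that the Jacobian in $y_t$ at zero is injective with singular values at least $c$. Then, for $\|p\|_\infty,\|g\|_\infty\le c$, the objective

$$\sum_t|R_t(v,p_t)|^2+\|\tau Dv+g\|^2$$

has a stationary point that is holomorphic in $(p,g)$ and satisfies $\|v\|_\infty\le C(\|p\|_\infty+\|g\|_\infty)$.

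*Proof.* Take $H=J^\top J$ at zero. Stationarity reads

$$v=-\mathcal H^{-1}\big(Q(v,p)+\tau D^\top g\big),$$

where each block of $Q$ involves only neighboring blocks. Hence $\|Q\|_\infty\le C(\|p\|_\infty+\|v\|_\infty^2)$, and the Lipschitz constant of $Q$ in $v$ is at most $C(\|p\|_\infty+\|v\|_\infty)$.

By Lemma 1(a), the right side is a contraction of a small fixed ball. Its iterates are holomorphic and converge uniformly. The bound follows from the equation. ∎

**Lemma 3.** If the noise is at most a small constant, then a stationary point of (2) that is within a small constant of the truth in every block is the unique global minimizer.

*Proof.* Put $F_t=|r_t(\cdot,z_t)|^2$. Choose fixed coordinate balls about the true variables on which every $F_t$ is strictly convex. For each variable, let $\chi$ be its displacement from the stationary point when it lies in its ball, and zero otherwise. For biases, always use the displacement. We claim that

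$$F_t(y)\ge F_t(y_t^*)+\nabla F_t(y_t^*)\cdot\chi(y),$$

with equality only at $y_t^*$.

Inside the balls this is convexity. Elsewhere, Assumption 1 and compactness bound the left side below by a positive constant, whereas the right side is small.

Sum over $t$ and add the tangent inequality of the convex bias term. The linear terms cancel by stationarity. ∎

Apply Lemma 2 to $R_t=r_t(y_t^\circ+v,z_t^\circ+n_t)$, which does not depend on the true bias. With Lemma 3, it shows that the batch optimum extends holomorphically in $w$ to a ball $\|w\|_\infty\le c_0$. After decreasing $c_0$, Cauchy's estimate bounds its first two derivatives by $C$ in the norm $\|\cdot\|_\infty$.

## B. Proof of Theorem 1

By compactness, $|r(y,z^\circ)|\ge c\,\mathrm{dist}(y,y^\circ)$ for all pairs in $\mathcal K$ and all admissible $y$. So the first estimates are within $C\sigma$ of the truth, and $|\bar r_t|\le C\sigma$.

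In (3), let $v$ be the displacement from the first estimates. Substitute $v=v'-\epsilon(0,\bar b-b^\circ)$. The bias term becomes $\|\tau Dv'+\epsilon g\|^2$, and Lemma 2 applies with $p_t=\epsilon(\bar r_t,\bar b_t-b_t^\circ)$. We obtain a holomorphic stationary point with

$$\|v(\epsilon)\|_\infty\le C\sigma|\epsilon|\qquad\text{for }|\epsilon|\le c/\sigma. \tag{6}$$

By Lemma 3, $v(1)$ is the unique batch optimum.

The smoother computes the Taylor coefficients of this solution exactly. Indeed, (3) has no constant or linear terms in $(\epsilon,v)$, and its Hessian in the eliminated variables is invertible. Its terms through degree $k+1$ therefore determine those variables through degree $k$. An error of degree $k+1$ in them changes the objective only in degree $k+2$ or higher. Since the formal stationary point is unique, eliminating in stages agrees with eliminating at once. The same holds for the Schur complements.

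If $f$ is holomorphic and bounded by $B$ on $|\epsilon|\le R$, with $R\ge2$, then its degree-$k$ Taylor polynomial has error at most $2BR^{-k-1}$ at $\epsilon=1$. With (6), this proves the bounds for the state, heading and height.

Let $\mathcal G(\epsilon)$ be the Gauss–Newton matrix at $v(\epsilon)$. Decrease $c$ in (6) so that $\|\mathcal G(\epsilon)-\mathcal G(0)\|$ is at most half the least eigenvalue of $\mathcal G(0)$. Then $\|\mathcal G(0)^{1/2}\mathcal G(\epsilon)^{-1}\mathcal G(0)^{1/2}\|\le2$.

The matrix $\Sigma(0)^{-1/2}\Sigma(\epsilon)\Sigma(0)^{-1/2}$ is a compression of this matrix by an isometry, so its norm is at most 2 as well. Apply the Taylor bound to it and use $\Sigma(1)\succeq\frac23\Sigma(0)$.

The storage bound counts the monomials of degree at most $k+1$ in $\nu+1$ variables. ∎

## C. Proof of Theorem 2

Put $\bar\sigma=\max(\sigma,\sigma_0/T)$ for bounded noise, and $\bar\sigma=\max(C\sigma\sqrt{\log T},\sigma_0/T)$ for Gaussian noise. In the Gaussian case, the noise is bounded by $\bar\sigma$ and the true biases stay in their ball, except with probability $T^{-11}$.

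Round the first estimates to precision $\bar\sigma^2$, and take $k=\lceil C\Lambda\rceil$. Section B applies with $\bar\sigma$ in place of $\sigma$.

### C.1. Rounding

To *summarize* an interval of blocks, eliminate all its variables except $\epsilon$ and the two end states. Keep the truncated series of its cost, its Gauss–Newton Schur complement and its relative pose. A summary has at most $C\Lambda^C$ coefficients. Adjacent summaries merge by eliminating their common state, and this is exact by Section B.

Merge summaries of equal length as in a binary counter. Then $O(\log T)$ summaries are stored, and each has been through $O(\log T)$ levels of merging.

We use the following form of the implicit function theorem, which follows by contraction. Suppose that a function of $q$ variables is holomorphic and bounded by $B\ge2$ on the polydisc of radius $1/B$. Suppose that it has no linear terms, and that the inverse Hessian in the eliminated variables is bounded by $B$. Then those variables are holomorphic functions of the others on a polydisc of radius $(qB)^{-C}$.

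Applied to the exact cost of an interval, this bounds all summary coefficients by $(T\tau)^{Ck}$.

Now apply it to the polynomials entering a merge or an output computation, allowing small complex perturbations of their coefficients. The cost keeps its zero constant and linear terms. The result is holomorphic in the coefficients within distance $e^{-C\Lambda^C}$ of their exact values, and is bounded there by $e^{C\Lambda^C}$. By Cauchy's estimate, each such operation amplifies errors by at most $e^{C\Lambda^C}$.

There are only $O(\log T)$ levels, so $C\Lambda^C$ bits per coefficient suffice. With Theorem 1, this proves the first row of the table.

### C.2. Position over One Segment

Let $\ell=\lceil\bar\sigma^{-1}\rceil$ for bounded noise and $\ell=\lceil\bar\sigma^{-2}\rceil$ for Gaussian noise. We claim that, at every time and for every interval $I$ of at most $\ell$ blocks,

$$f_I(\epsilon):=\sum_{j\in I}\big(\psi_j(\epsilon)-\psi_j(0)\big)\quad\text{satisfies}\quad|f_I(\epsilon)|\le C\ \text{ for }|\epsilon|\le2. \tag{7}$$

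For bounded noise this follows from (6).

For Gaussian noise, (6) gives $f_I(\epsilon)=\epsilon f_I(1)+O(\ell\bar\sigma^2)$. The number $f_I(1)$ compares the batch optimum with the single-block minimizers. In each block, both differ from the truth by a linear function of $w$ plus $O(\bar\sigma^2)$. These linear maps are deterministic. They have bounded Euclidean norm, because $\mathcal H^{-1}$ and $\tau\mathcal H^{-1}D^\top$ do.

Thus $f_I(1)$ is $O(1)$ plus a centered Gaussian variable of variance at most $C\sigma^2\ell\le C/\log T$. A union bound over the at most $T^3$ choices of time and interval proves (7), except with probability $T^{-11}$.

By (1) and (7), the relative position over such an interval is bounded by $CT$ on $|\epsilon|\le2$. Its Taylor polynomial therefore has error at most $CT2^{-k}$ at $\epsilon=1$.

### C.3. Discarding Old Segments

Divide the run into segments of length $\ell$. Build one summary for each, using a binary counter. At any time, back-substitution through the stored summaries gives the Taylor polynomial in $\epsilon$ of each of their relative poses. Evaluate these separately at $\epsilon=1$ and compose them. An error $\delta'$ in each produces a position error of at most $CT^2\delta'$.

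Compare the batch optima at times $t<t'$ on the first $t$ blocks. Their difference solves $\mathcal Hv=f$ with a tame averaged Hessian, where $f$ is supported at block $t$ and $\|f\|\le C\tau^2$. By Lemma 1(b), a variable older than $C\tau\Lambda$ blocks never again changes by more than $c\delta T^{-4}$.

When a whole segment reaches that age, compose its current relative pose into one stored pose, and move its summary into a binary counter. At most $C(1+N\Lambda/\ell)$ segments remain stored separately. This proves the other two rows. ∎

## D. Proof of Theorem 3

We work with the repeated motion. The hypotheses allow us to assume that $N$ is large. For real $\|w\|_\infty\le c_0$, formula (1) and Section A give

$$\|\nabla P_T^*\|\le CT^2,\qquad\|\nabla^2P_T^*\|\le CT^3. \tag{8}$$

### D.1. Future Data That Turn the Past

Let $T_1=\lfloor T/2\rfloor$. For a small constant $\eta$, let $I^-$ be the last $\lfloor\eta N\rfloor$ blocks up to $T_1$, and let $I^+$ be the next $\lfloor\eta N\rfloor$ blocks.

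**Lemma 4.** There is a sensor perturbation $\zeta$, supported on $I^+$ and with $c\le\|\zeta\|_\infty\le C$, that has the following property. After decreasing $c_0$, for all real $\|w\|_\infty\le c_0$,

$$\tfrac12\le\partial_\zeta\psi_t^*\le C,\qquad|\partial_\zeta^2\psi_t^*|\le C\qquad(t\in I^-).$$

*Proof.* Choose $\beta$ with $\kappa(\beta)=1$, and take $\mathcal H$ at zero noise. Let $v=v(\beta)$ minimize $v^\top\mathcal Hv$ subject to its mean bias over $I^+$ being $\beta$.

Test with a bias that equals $\beta$ on $I^+$ and falls linearly to zero at distance $\tau$. This shows $v^\top\mathcal Hv\le CN$, with $C$ independent of $\eta$.

By the Lagrange condition, $\mathcal Hv$ equals a constant $f/|I^+|$ in the bias rows of $I^+$, and is zero elsewhere. Since $f\cdot\beta'=v(\beta')^\top\mathcal Hv(\beta)$ for all $\beta'$, we have $|f|\le CN$.

The block matrix $(\partial_yr)^\top\partial_zr$ is onto. Hence a bounded perturbation $\zeta$ on $I^+$ produces this right side, and $v$ is the derivative of the optimum along $\zeta$. Lemma 1(a) gives $\|\zeta\|_\infty\ge c$.

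The energy bound gives $\|Dv\|\le CN^{-1/2}$. So, for $t\in I^-$ and every $j$,

$$|b_j-\beta|\le C\sqrt{\eta+|j-t|/N}.$$

The repeated minimizer of (4) solves the $a$-rows of $Hv=0$, except at the two ends of the run. By Lemma 1(c), $a_t$ differs from it by at most $C(\sqrt\eta+N^{-1/2})$.

For small $\eta$ and large $N$, this gives $\partial_\zeta\psi_t^*\ge3/4$ at $w=0$. The derivative bounds of Section A give the rest. ∎

### D.2. Many Past Directions Affect the Position

Fix a real $w_0$ with $\|w_0\|_\infty\le c_0/2$, and a number $\rho>0$ below a small constant. For a sensor perturbation $h$ on $I^-$, define

$$\Phi(h)(\lambda)=P_T^*(w_0+h+\lambda\zeta),\qquad\Phi(h)\in L^2\big([-\rho,\rho],\,d\lambda/2\rho\big).$$

**Lemma 5.** There is a subspace of dimension $R\ge c\rho N/\log T$ on which $\|\Phi'(0)h\|\ge c\|h\|$.

*Proof.* For $t\in I^-$, let $U_t(\lambda)=e^{i\phi_{t-1}^*}$, evaluated at $w_0+\lambda\zeta$. Lemma 4 and one integration by parts give

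$$|\langle U_t,U_{t'}\rangle|\le\min\Big(1,\frac{C}{\rho|t-t'|}\Big).$$

The operator $S=\sum_tU_tU_t^*$ thus has squared Hilbert–Schmidt norm at most $CN/\rho$. Suppose that every $U_t$ is within $1/2$ of a complex subspace of dimension $q$, with orthogonal projector $\Pi$. Then

$$\tfrac34|I^-|\le\operatorname{tr}(\Pi S)\le\sqrt{CqN/\rho},\qquad\text{so}\quad q\ge c\rho N. \tag{9}$$

Next we express $U_t$ through the columns $G_{tj}=\partial P_T^*/\partial n_{tj}$ of $\Phi'(0)$. Let $\mathbf e$ be the coordinate direction of $\operatorname{Re}d_t$. For $F_t=|r_t|^2$, solve

$$\partial_y^2F_t\,\mathbf e+\partial_z\partial_yF_t\,\alpha_t=0$$

at the optimum. The mixed derivative is uniformly onto near the repeated block. So there is a solution $\alpha_t(\lambda)$ that is real for real $\lambda$, and is bounded and holomorphic on a disc of fixed radius.

The variable $d_t$ appears in no other factor. To first order, the data change $\alpha_t$ therefore moves the batch optimum only in $\operatorname{Re}d_t$. By (1),

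$$U_t(\lambda)=\sum_j\alpha_{tj}(\lambda)\,G_{tj}(\lambda).$$

Replace $\alpha_t$ by its Taylor polynomial of degree $L=\lceil C\log T\rceil$. By (8), this changes the sum by at most $1/4$.

Let $V$ be the real span of the left singular vectors of $\Phi'(0)$ whose singular values are at least a small constant $c_1$, and put $R=\dim V$. Each $G_{tj}$ is within $c_1$ of $V$. Hence each $U_t$ is within $Cc_1+1/4\le1/2$ of the complex span of $V,\lambda V,\dots,\lambda^LV$. Now (9) gives $R(L+1)\ge c\rho N$. ∎

### D.3. Counting Memory States

Let $\mathcal B$ be the Euclidean ball $\|h\|\le T^{-4}$, whose dimension is at most $CT$. By (8), $\Phi'$ varies by $O(1/T)$ on $\mathcal B$. Therefore $\|\Phi(h)-\Phi(h')\|\ge c\|h-h'\|$ on every slice of $\mathcal B$ parallel to the subspace of Lemma 5.

Suppose that a set $\mathcal A$ fills at least a quarter of $\mathcal B$ and has this property:

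$$h,h'\in\mathcal A\text{ give the same memory at time }T_1\ \Longrightarrow\ \|\Phi(h)-\Phi(h')\|\le3T^{-6}. \tag{10}$$

Slices of radius less than $cT^{-9/2}$ hold at most $1/8$ of the volume, since they lie in a thin outer shell. In any other slice, the points of $\mathcal A$ with a given memory state have diameter at most $CT^{-6}$. They fill a fraction at most $(CT^{-3/2})^R\le T^{-R}$ of the slice. Hence $2^MT^{-R}\ge1/8$, which gives

$$M\ge c\rho N-3. \tag{11}$$

*Part (a).* Take $w_0=0$, $\rho=\sigma/\|\zeta\|_\infty$ and $\mathcal A=\mathcal B$. All the noises involved are allowed. Two pasts with the same memory give the same output for every $\lambda$, so (10) holds. Now apply (11).

*Part (b).* Write $w=w^\perp+\lambda\zeta$, with $w^\perp$ orthogonal to $\zeta$. The variable $\lambda$ is independent of $w^\perp$ and has standard deviation $\rho=\sigma/\|\zeta\|\ge c\sigma/\sqrt N$.

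Call $w^\perp$ *good* if $\|w^\perp\|_\infty\le c_0/4$, the true biases stay in their ball, and the conditional failure probability is at most $4T^{-10}$. By Markov's inequality and Gaussian tail bounds, good values have probability at least $1/2$.

Translation by $h\in\mathcal B$ changes Gaussian probabilities by at most $T^{-4}/\sigma=o(1)$. By averaging, there is a $w_0$ for which $\mathcal A=\{h\in\mathcal B:w_0+h\text{ is good}\}$ fills a quarter of $\mathcal B$.

Take $h,h'\in\mathcal A$ with the same memory. Then $|\Phi(h)-\Phi(h')|\le2T^{-6}$ outside a set of $\lambda$ of measure $C\rho T^{-10}$. The Lipschitz bound in (8) extends this to $3T^{-6}$ on all of $[-\rho,\rho]$. So (10) holds, and (11) applies.

### D.4. Large Errors

It remains to prove part (c). We encode bits in the order of two motions that do not commute.

A *turn* is the repeated block with $\psi$ changed to a small fixed $\alpha\ne0$, and with exact readings. Such readings exist because $\partial_zr$ is onto. For small $\alpha$, they are within $c_0/2$ of the original readings, and the turn belongs to $\mathcal K$.

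Fill $I^-$ with consecutive cells of $\ell=\lceil C(\sigma^{-1}+\log T)\rceil$ blocks, each having one turn in its middle. Apart from the first and last cells, there are $m_0\asymp m$ inner cells. For a word $\xi\in\{0,1\}^{m_0}$, delay the turn of inner cell $j$ by one block when $\xi_j=1$. Add the noise $\lambda\zeta$, with $|\lambda|\le\sigma/\|\zeta\|_\infty$.

Consider first the optimum for $\xi=0$. Its bias equations give $\|\tau^2D^\top Dv\|_\infty\le C$. Summing twice shows that all its biases agree within $CT^2/\tau^2\le CT^{-8}$.

Compare this optimum with its translates by $\ell$ blocks and by one block, using Lemma 1(c) with an averaged Hessian. The source term is $O(T^{-8})$ wherever the data agree, and is bounded elsewhere. This gives two facts.

- All inner cells have the same variables, up to $O(T^{-7})$.
- A block at distance $j$ from the turn differs from the last block of its cell by $O(e^{-cj}+T^{-7})$.

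For a general word, move the last block of each cell with $\xi_j=1$ to the front of that cell, and make all biases equal. The shared states can be matched by changes of size $O(T^{-7})$.

For the data of $\xi$, the gradient at this path is $O(T^{-7})$ in the $a$-rows. Its bias rows are bounded and have mean $O(T^{-7})$, because moving blocks only permutes them. The gradient is therefore $f+\tau D^\top g$, with $\|f\|_\infty\le CT^{-7}$ and $\|g\|_\infty\le CT/\tau$. By Lemma 1(a), the optimum is within $O(T^{-4})$ of this path, and their final positions differ by $O(T^{-2})$.

Moving a block with increments $(\psi_\bullet,d_\bullet)$ leaves the heading change across the cell unaltered. By (1), it changes the position by

$$\sum_{t\in\text{cell}}e^{i\phi_{t-1}}\big[(e^{i\psi_\bullet}-1)d_t-(e^{i\psi_t}-1)d_\bullet\big].$$

The term at the turn has modulus $|e^{i\alpha}-1||d^\circ|+O(\sigma)$. A term at distance $j\ge1$ from the turn is $O(\min(\sigma,e^{-cj})+T^{-7})$. For small $\sigma_0$, the sum thus has modulus at least $c$.

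Let $\Psi(\lambda)$ be the heading change across the first inner cell. Since the inner cells agree, we obtain

$$P_T^*(\xi,\lambda)-P_T^*(\xi',\lambda)=\Gamma(\lambda)\sum_j(\xi_j-\xi_j')\,e^{ij\Psi(\lambda)}+O(T^{-2}),\qquad|\Gamma(\lambda)|\ge c.$$

By Lemma 4, $\Psi'\ge\ell/2$, so $\Psi$ sweeps an interval of length $2\pi$. By Parseval's identity, two words that differ in at least $m_0/4$ places give positions at least $c\sqrt m$ apart for some $\lambda$.

A greedy selection yields $2^{cm}$ words at such mutual distances. With fewer than $cm$ bits, two of them share a memory state at time $T_1$. The estimator then has error at least $c\sqrt m$ on one of them. ∎

## E. Proof of Proposition 4

**The motion.** Let $s_t$ contain the last two poses and the last velocity of block $t$. Give each triple of consecutive frames eight generic landmarks, assigned to the block of the triple's last frame.

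A *hold* consists of two frame intervals with constant attitude $R$ and constant world acceleration $A$. Use four holds: two at attitude $R_1$ with different accelerations, and one each at $R_2$ and $R_3$. Choose these attitudes near the identity, with $R_1^\top R_2$ and $R_1^\top R_3$ having different axes.

Join the holds, staying near the identity, so that the block's end states agree. Add a constant horizontal velocity, so that the camera centers are distinct and $d^\circ\ne0$. Take an admissible set with positive depths and with gyro biases too small to alias over one frame interval.

**Regularity.** The eight-point equations (Longuet-Higgins 1981) determine each consecutive relative pose up to scale, and the three-frame tracks link the scales. So the images determine poses and landmarks up to a similarity, both globally and to first order. The rotation during a hold then determines the gyro bias.

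Let $\gamma$ be the scale of another zero-residual solution. Let $\delta\mathbf g$ be the change of gravity in its visual frame, and $\delta b_a$ the change of accelerometer bias. The second difference of positions in a hold gives

$$(\gamma-1)A=\delta\mathbf g-R\,\delta b_a.$$

The two holds at $R_1$ force $\gamma=1$. Then $R_1\delta b_a=R_2\delta b_a=R_3\delta b_a$, which forces $\delta b_a=0$ and $\delta\mathbf g=0$. The position residuals determine the velocities. These equations are linear, so they give first-order uniqueness too. The block is regular, and so are nearby zero-residual pairs.

Each pixel reading controls its own residual. The gyro readings control the rotation residual, and two accelerometer samples control the velocity and position residuals. Hence $\partial_zr$ is onto.

**Sensitivity.** Consider perturbations with zero linearized IMU residual. Across the block, a gyro bias perturbation $\beta_g$ changes the world-frame attitude error by $-M_g\beta_g$. An accelerometer bias perturbation $\beta_a$ contributes $-M_a\beta_a$ to the velocity error. Both matrices are close to the block duration times the identity, so they are invertible.

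Choose $\beta_g$ so that $-M_g\beta_g$ is the vertical unit vector. Starting from an unperturbed navigation state, choose $\beta_a$ so that the final velocity in the levelled frame is unperturbed. The older pose in the incoming shared state appears in no IMU factor of this block, so we can match it to the outgoing one.

This gives a perturbation of the form (4) with zero IMU residual. Every such perturbation with this $\beta$ has $\delta\psi=1$.

As the camera weight tends to zero, comparison with this perturbation shows that the minimizer of (4) stays bounded and that its IMU residual tends to zero. Hence $\kappa(\beta)\to1$. Since $\kappa(\beta)$ is a rational function of the camera weight, it vanishes for at most finitely many weights. ∎
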